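\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\cL}{{\mathcal L}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\G}{\operatorname{Grass}}
\newcommand{\row}{\operatorname{rowsp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gd}{\operatorname{gd}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\df}{\operatorname{def}}

\title{Generic Pole Placement by\\ Real Block Diagonal Feedback:\\
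How Many Parameters Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
We study pole placement for a generic real system with $n$ states, $m$
inputs and $p$ outputs by real static feedback which is block diagonal
(decentralized) and has $d$ free entries. Whatever the number and the
sizes of the blocks, all poles can be assigned if $d\geq n+3(m+p)$ for
proper systems, and if $d\geq n+5(m+p)$ for strictly proper systems. For
proper systems some block structures do require an excess of order $m+p$,
so the condition $d>n$ is not sufficient. For proper systems and square
blocks $d>3n/2$ is sufficient, while $d=3n/2$ in general is not. The
positive results come from lower bounds for the geometric dimension of
vector bundles on the compactified space of feedback laws.
\end{abstract}

\section{Introduction and motivating examples}

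Let $A,B,C,D$ be real matrices of sizes $n\times n$, $n\times m$,
$p\times n$ and $p\times m$. The quadruple $\Sigma=(A,B,C,D)$ describes a
\emph{proper system} of order $n$,
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,
\end{equation}
which is \emph{strictly proper} if $D=0$. Fix a real linear subspace
$\cL\subset\Mat_{m\times p}$ of dimension $d$. A feedback law $u_t=Fy_t$
with $F\in\cL$ produces the polynomial
\begin{equation}\label{chi}
\chi_\Sigma(F)=\det\begin{bmatrix}sI-A&-B\\-FC&I-FD\end{bmatrix}
\in\R[s]_{\leq n}.
\end{equation}
Its coefficient of $s^n$ is $\det(I-FD)$. When this number is not zero the
loop is well posed, and $\chi_\Sigma(F)$ is a multiple of the closed loop
characteristic polynomial. We call $\Sigma$ \emph{arbitrarily pole
assignable in $\cL$} if for every monic $\varphi\in\R[s]$ of degree $n$
there are $F\in\cL$ and $c\neq0$ with $\chi_\Sigma(F)=c\varphi$. A
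property holds for the \emph{generic} system if it holds outside a proper
algebraic subset of the space of systems under consideration.

\begin{prob}\label{problem}
Given $\cL$, for which $n$ is the generic real system of order $n$
arbitrarily pole assignable in $\cL$?
\end{prob}

Counting dimensions gives the necessary condition $d\geq n$. The next
examples recall what is known about its sufficiency.

\begin{exmp}\label{exKRW}
Kim, Rosenthal and Wang~\cite{KRW} study an arbitrary constraint $\cL$ for
the model $Ex_{t+1}+Ax_t+Hu_{t+1}+Bu_t=0$, $u_t=Fx_t$. For invertible $E$
one may take $Ex+Hu$ as state and $x$ as output. This identifies their
generic system with the generic proper system~\eqref{sys} having $p=n$.
They close up $\cL$ in a Grassmannian and show that over an algebraically
closed field $d\geq n$ suffices for assigning a generic
polynomial~\cite[Theorem 2.6]{KRW}. Over $\R$ their argument requires the
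closure to have odd degree~\cite[Corollary 2.7]{KRW}.

Their main family of examples~\cite[Theorem 3.4]{KRW} consists of the block
diagonal spaces in which each block runs through all matrices supported on
a fixed Young diagram. We call these \emph{block staircase spaces}.
\end{exmp}

\begin{exmp}
Let $\cL=\Mat_{m\times p}$. Over $\C$ the condition $mp\geq n$ is
sufficient, by Brockett and Byrnes~\cite{BB}. Over $\R$ it is not, as was
shown by Willems and Hesselink~\cite{WH}, Rosenthal and Sottile~\cite{RS},
and Eremenko and Gabrielov~\cite{EG}. A theorem of Wang~\cite{W92} says
that one further parameter repairs this: $mp>n$ is sufficient over $\R$.
\end{exmp}

\begin{exmp}\label{exdec}
We call $\cL$ \emph{decentralized} if
\[
\cL=\Mat_{m_1\times p_1}\oplus\cdots\oplus\Mat_{m_r\times p_r},\qquad
m=\sum m_i,\quad p=\sum p_i,\quad d=\sum m_ip_i .
\]
The blocks are the \emph{channels}. The result closest to this paper is
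again due to Wang.

\begin{thm}[\cite{W94}]\label{wang}
Suppose that $m_1=\cdots=m_r$ or $p_1=\cdots=p_r$. If $d>n$, then the
generic real system is arbitrarily pole assignable in $\cL$.
\end{thm}

For unequal channels one can apply this theorem to smaller blocks, but a
fixed fraction of the parameters may then be lost. Two channels of sizes
$a\times a$ and $2a\times2a$ have $d=5a^2$, and one only reaches $n<4a^2$.
The odd degree criterion, which also appears in~\cite{W94}, applies only
when $d<2\max(m_i+p_i)$ (Remark~\ref{odd}). Leventides and
Karcanias~\cite{LK} give conditions in terms of the heights of the first
Stiefel--Whitney classes of the channels, in the spirit of
Byrnes~\cite{By}. These heights are below $2(m_i+p_i)$. For dynamic
decentralized compensators see~\cite{RRW,W02}. To our knowledge it was not
known whether the hypothesis on the channels in Theorem~\ref{wang} can be
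dropped.
\end{exmp}

We will show that it cannot be dropped, and we will find the order of the
largest possible loss. For a decentralized $\cL$ the results are the
following.
\begin{enumerate}
\item The generic proper system is arbitrarily pole assignable if
\[
d\geq n+3(m+p)
\]
(Theorem~\ref{main}). The same holds for the generic strictly proper
system if $d\geq n+5(m+p)$ (Theorem~\ref{strict}). So the largest
admissible $n$ is $(1-o(1))d$ as $d/(m+p)\to\infty$.
\item For proper systems the term $m+p$ has the right order. There are
arbitrarily large structures for which $d=n+(m+p)/6$ is not sufficient,
even with $m+p\leq6\sqrt d$ (Corollary~\ref{order}).
\item For generic proper systems $d\geq2n$ is always sufficient, and
$d>3n/2$ is sufficient if all channels are square (Theorem~\ref{ratio}).
The last bound is optimal: there are arbitrarily large structures with
square channels for which $d=3n/2$ fails (Theorem~\ref{exact}).
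\end{enumerate}
For all block staircase spaces and generic proper systems we obtain the
sufficient condition $d\geq n+3\sqrt{d(m+p)}$ (Theorem~\ref{main}). Our
counterexamples have $D\neq0$, and we make no optimality claim for strictly
proper systems or for the staircase bound.

Section~\ref{Sec-compact} attaches a topological invariant $\gamma(\cL)$
to an arbitrary subspace $\cL$ and answers Problem~\ref{problem}
positively for proper systems with $n<\gamma(\cL)$.
Section~\ref{Sec-special} estimates $\gamma(\cL)$ by Stiefel--Whitney
classes and constructs the counterexamples. Section~\ref{Sec-general}
estimates it by the integrality theorem of Atiyah and Hirzebruch.
Section~\ref{Sec-strict} deals with strictly proper systems.

\section{Compactification of the real problem}\label{Sec-compact}

In this section $\cL$ is an arbitrary subspace. As in~\cite{BB,KRW} we
regard $F$ as the point $\row[I,\,-F]$ of $\G(m,\R^{m+p})$. For any point
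$\xi=\row[F_1,\,-F_2]$ of this Grassmannian the polynomial
\begin{equation}\label{chi2}
\chi_\Sigma(\xi)=\det\begin{bmatrix}sI-A&-B\\-F_2C&F_1-F_2D\end{bmatrix}
\end{equation}
is defined up to a nonzero factor. The point $\xi$ is \emph{dependent} for
$\Sigma$ if $\chi_\Sigma(\xi)=0$. Note that
$\xi^\perp=\{(u,y)\mid F_1u=F_2y\}$.

Two real vector bundles are stably isomorphic if they become isomorphic
after adding trivial bundles, possibly of different ranks. The
\emph{geometric dimension} $\gd(V)$ is the least rank of a bundle stably
isomorphic to $V$. We write $kV$ for the sum of $k$ copies of $V$.

\begin{defn}
Let $X_\cL$ be the closure of $\cL$ in $\G(m,\R^{m+p})$ in the usual
topology, and let $U$ be the bundle on $X_\cL$ with fiber $\xi$ over $\xi$.
Put
\[
\gamma(\cL)=\max_{k\geq1}\ \gd(kU).
\]
\end{defn}

The geometric dimension is at most the dimension of the base, so
$\gamma(\cL)\leq d$. If $\cL'\subset\cL$ then
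$\gamma(\cL')\leq\gamma(\cL)$. For a decentralized space $X_\cL$ is the
product of the Grassmannians $\G(m_i,\R^{m_i+p_i})$, and $U$ is the sum of
their tautological bundles.

\begin{lem}\label{bundle}
If $n<\gamma(\cL)$, then every system of order $n$ has a dependent point
in $X_\cL$.
\end{lem}

\begin{proof}
Suppose that $\Sigma$ has none, and fix $k\geq1$. Let $\pi_\xi$ be the
orthogonal projection of $\R^{m+p}$ onto $\xi$. For polynomial vectors
$x(s),u(s)$ with $\deg x\leq k-2$ and $\deg u\leq k-1$ consider
\[
(x,u)\longmapsto\bigl((sI-A)x-Bu,\ \pi_\xi(u,Cx+Du)\bigr).
\]
The right side has degree at most $k-1$. We therefore obtain a bundle map
$\R^{n(k-1)+mk}\to\R^{nk}\oplus kU$ over $X_\cL$. It is injective on every
fiber, because~\eqref{chi2} is not the zero polynomial. Its cokernel has
rank $n$ and is stably isomorphic to $kU$. Hence $\gamma(\cL)\leq n$.
\end{proof}

The dependent point may lie at infinity, or at a singular point of
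$X_\cL$. The next two lemmas remove these difficulties. The first uses
Kronecker's choice of a kernel vector of least degree~\cite[Chapter XII]{Ga}.

\begin{lem}\label{chain}
The point $\xi$ is dependent for $\Sigma$ if and only if there are
$e\geq0$, vectors $w_j=(u_j,y_j)\in\xi^\perp$ with $u_e\neq0$, and linearly
independent vectors $x_0,\ldots,x_{e-1}$ such that, with $x_{-1}=x_e=0$,
\begin{equation}\label{rec}
x_{j-1}=Ax_j+Bu_j,\qquad y_j=Cx_j+Du_j\qquad(0\leq j\leq e).
\end{equation}
If $w_j'\to w_j$ and $D'\to D$ with $D'u_e'=y_e'$, then there are
$(A',B',C')\to(A,B,C)$ for which~\eqref{rec} holds with the primed data
and the same $x_j$.
\end{lem}

\begin{proof}
The equations~\eqref{rec} and $w_j\in\xi^\perp$ say that
$(\sum x_js^j,\sum u_js^j)$ is in the kernel of the matrix
in~\eqref{chi2}. So they imply dependence. Conversely, a nonzero
polynomial kernel vector has $x=(sI-A)^{-1}Bu$, hence $\deg x<\deg u$.
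Choose one with $e=\deg u$ minimal. Suppose that
$\sum_{j=l}^{e-1}c_jx_j=0$ with $l\geq0$ and $c_l\neq0$. Let all vectors
with index above $e$ be zero, and put
\[
\tilde x_i=\sum_jc_jx_{i+j+1},\qquad \tilde w_i=\sum_jc_jw_{i+j+1}.
\]
These satisfy~\eqref{rec}, with $\tilde x_{-1}=0$ and
$\tilde u_{e-l-1}=c_lu_e\neq0$. They give a kernel vector of degree
$e-l-1$, a contradiction.

For the last statement first choose $B'$ near $B$ with $B'u_e'=x_{e-1}$,
which is possible since $u_e\neq0$. The remaining equations prescribe $A'$
and $C'$ on the independent vectors $x_0,\ldots,x_{e-1}$, with values near
the old ones.
\end{proof}

Let $F\in\cL$ be dependent for $\Sigma$. We call $F$ \emph{simple} if $1$
is an algebraically simple eigenvalue of $FD$. We call it \emph{regular}
if the differential of $\chi_\Sigma:\cL\to\R[s]_{\leq n}$ at $F$ is onto.
In the regular case the image of $\chi_\Sigma$ contains a neighborhood of
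$0$, and so $\Sigma$ is arbitrarily pole assignable. This use of dependent
compensators goes back to Wang~\cite{W92}; see also~\cite{RSW}.

Denote by $\cS_n$ the space of all systems of order $n\geq0$, and by
$\cS_n^1$ the submanifold where $\rank D=1$. The latter is needed in
Section~\ref{Sec-strict}. For the facts on semialgebraic sets used below
see~\cite{BCR}.

\begin{lem}\label{regular}
Let $\cS$ be $\cS_n$ or $\cS^1_n$. If the systems with a simple dependent
$F\in\cL$ are dense in $\cS$, then so are the systems with a regular one.
\end{lem}

\begin{proof}
Define $\Psi:\cS\times\cL\to\R[s]_{\leq n}$ by
$\Psi(\Sigma,F)=\chi_\Sigma(F)$. The zeros of $\Psi$ at which it is a
submersion form a semialgebraic manifold $Y$. We claim that $(\Sigma,F)$
lies in the closure of $Y$ whenever $F$ is simple for $\Sigma$.

Choose input coordinates with $I-FD=\diag(0,N)$, where $N$ is invertible
of size $m-1$. Write $B=[b,\,B_2]$, and split $FC$ into its first row $c$
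and the remaining rows $C_2$. Then
\[
\chi_\Sigma(F)=-\det N\cdot c\,\adj(sI-\tilde A)\,b,\qquad
\tilde A=A+B_2N^{-1}C_2 .
\]
The first row of $F$ is not zero, since $(FD)_{11}=1$. Hence
$\tilde A,b,c$ can be varied freely by varying $A,B,C$. Dependence means
that $c$ vanishes on the reachable subspace of $(\tilde A,b)$. In suitable
state coordinates, therefore,
\[
\tilde A=\begin{bmatrix}A_1&*\\0&A_2\end{bmatrix},\qquad
b=\begin{bmatrix}b_1\\0\end{bmatrix},\qquad c=[\,0,\ c_2\,],
\]
with blocks of sizes $n_1,n_2\geq0$. After a small change within this
form, $(A_1,b_1)$ is controllable, $(c_2,A_2)$ is observable, and the
characteristic polynomials $a_1,a_2$ of $A_1,A_2$ are coprime. Varying the
zero blocks of $b$ and $c$ now shows that the image of $d\Psi$ contains
\[
a_1\R[s]_{<n_2}+a_2\R[s]_{<n_1}=\R[s]_{<n}.
\]
Replacing $D$ by $(1+t)D$ keeps us in $\cS$, and the leading coefficient
$\det(I-(1+t)FD)$ has a simple zero at $t=0$. So $d\Psi$ is onto, which
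proves the claim.

It follows that the projection $Y\to\cS$ has dense image. Being
semialgebraic, the image contains a dense open set. By Sard's theorem the
regular values are dense in this open set. If $(\Sigma,F)\in Y$ lies over
a regular value, then $\ker d\Psi$ projects onto the tangent space of
$\cS$. As $d\Psi$ is onto, so is its restriction to $\cL$.
\end{proof}

We can now prove the criterion on which the rest of the paper is built.

\begin{thm}\label{criterion}
Let $\cL\subset\Mat_{m\times p}$ be any real subspace. If
$n<\gamma(\cL)$, then the generic proper system of order $n$ is
arbitrarily pole assignable in $\cL$.
\end{thm}

\begin{proof}
Let $\Sigma\in\cS_n$. Take a dependent $\xi\in X_\cL$ by
Lemma~\ref{bundle}, and vectors $x_j,w_j$ as in Lemma~\ref{chain}.
Approximate $\xi$ by some $F\in\cL$, and project the $w_j$ orthogonally
onto the space $\{(Fy,y)\}$. This gives $w_j'$ near $w_j$ with
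$u_j'=Fy_j'$.

The matrices $D'$ with $D'u_e'=y_e'$ form an affine space which passes
near $D$. On this space $1$ is always an eigenvalue of $FD'$. It is simple
for $D'=y_e'v^T$ with $v^Tu_e'=1$, and hence on a dense subset. Choose
such a $D'$ near $D$. Lemma~\ref{chain} gives a system near $\Sigma$ for
which $F$ is dependent and simple.

By Lemma~\ref{regular} the arbitrarily pole assignable systems are dense
in $\cS_n$. They form a semialgebraic set, so the other systems lie in a
proper algebraic subset.
\end{proof}

\section{Optimal bounds in some special situations}\label{Sec-special}

In this section $\cL$ is decentralized. If the Stiefel--Whitney class
$w_j(kU)$ is not zero, then $\gd(kU)\geq j$. Each channel taken alone has
a value of $k$ for which this bound equals its dimension. The difficulty
is that one $k$ must serve all channels.

Let $w$ be the total Stiefel--Whitney class of the tautological bundle on
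$\G(a,\R^{a+b})$. For $k\in\Z$ let $\delta_{a,b}(k)$ be the highest degree
in which $w^k$ is not zero. By the K\"unneth formula
\begin{equation}\label{sum}
\gamma(\cL)\geq\sum_{i=1}^r\delta_{m_i,p_i}(k)\qquad\text{for all }k\geq1.
\end{equation}

We recall some facts on Schur functions~\cite[Chapter I]{Mac}. Let
$\lambda'$ be the conjugate of the partition $\lambda$, let $h(i,j)$ be
the hook lengths of $\lambda$, and let $s_\lambda(1^k)$ be the value of
$s_\lambda$ at $k$ ones. Then
\begin{equation}\label{cauchy}
\prod_{i=1}^a(1+z_i)^k=\sum_\lambda s_{\lambda'}(1^k)\,
s_\lambda(z_1,\ldots,z_a),\qquad
s_{\lambda'}(1^k)=\prod_{(i,j)\in\lambda}\frac{k+i-j}{h(i,j)} .
\end{equation}
If $w=\prod(1+z_i)$ formally, then the $s_\lambda(z)$ with $\lambda$ inside
the $a\times b$ rectangle are a basis of the mod $2$ cohomology of the
Grassmannian, and the other $s_\lambda(z)$ vanish.

\begin{lem}\label{delta}
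The function $\delta=\delta_{a,b}$ has the following properties.
\begin{enumerate}
\item $\delta(k+l)\leq\delta(k)+\delta(l)$, and $\delta(k)=ak$ for
$0\leq k\leq b$.
\item Every power of two $N\geq a+b$ is a period of $\delta$.
\item If $a=b$, then $\delta(-k)=\delta(k)$.
\item If $a=b$, $T$ is a power of two and $a\leq k\leq T<2a$, then
\[
\delta(k)\geq a^2-(T-a)(k-a).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) We have $w^{k+l}=w^kw^l$. For $0\leq k\leq b$ the top term of $w^k$ is
the basis element belonging to the $a\times k$ rectangle.

(2) The cohomology of the Grassmannian injects into that of the flag
manifold. There each $z_i$ is pulled back from $\R{\mathbb P}^{a+b-1}$. So
$z_i^N=0$ and $w^N=\prod(1+z_i^N)=1$.

(3) Taking orthogonal complements exchanges $w$ and $w^{-1}$.

(4) Let $\mu$ have $2a-T$ parts equal to $a$ and $T-a$ parts equal to
$2a-k$. Both $\mu$ and $\mu'$ fit into the square, and $|\mu|$ is the
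stated number. By~\eqref{cauchy} it suffices to show that $s_\mu(1^k)$ is
odd. Weyl's formula reads
\[
s_\mu(1^k)=\prod_{1\leq i<j\leq k}\frac{\beta_i-\beta_j}{j-i},\qquad
\beta_i=\mu_i+k-i .
\]
The $\beta_i$ are the integers in the intervals $[T+k-a,\,k+a)$, $[a,\,T)$
and $[0,\,k-a)$. Subtracting $T$ from the first two intervals turns them
into the $k$ consecutive integers in $[a-T,\,a-T+k)$. Since $k\leq T$, no
difference of these is divisible by $T$. The subtraction therefore does
not change the power of two in any difference, and the quotient is odd.
\end{proof}

\begin{remark}\label{odd}
If all $p_i$ equal $k$, then (1) and~\eqref{sum} give $\gamma(\cL)=d$, and
we recover Theorem~\ref{wang} for proper systems. The proof of (2) also
shows that $w_1(U)^N=0$ for every power of two $N\geq\max(m_i+p_i)$. The
degree of the product of Grassmannians is $w_1(U)^d$ modulo $2$. So it can
be odd only if $d<2\max(m_i+p_i)$.
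\end{remark}

\begin{thm}\label{ratio}
Let $\cL$ be decentralized. The generic proper system of order $n$ is
arbitrarily pole assignable in $\cL$ if $d\geq2n$. When $m_i=p_i$ for all
$i$, the condition $d>3n/2$ is sufficient.
\end{thm}

\begin{proof}
By Theorem~\ref{criterion} we must show that $\gamma(\cL)>d/2$, and that
$\gamma(\cL)\geq2d/3$ for square channels.

By Lemma~\ref{delta}(1), $\delta_{a,b}(k)+\delta_{a,b}(b-k)\geq ab$. So the
mean of the right side of~\eqref{sum} over a common period $1\leq k\leq N$
is at least $d/2$. Its value at $k=N$ is zero. Hence some value exceeds
$d/2$.

For square channels extend $\delta_{a,a}$ to real arguments by linear
interpolation between consecutive integers. Let $T$ be the power of two
with $a\leq T<2a$. We claim that
\[
\delta_{a,a}(2T/3)\geq 2a^2/3 .
\]
If $a\geq2T/3$, the left side is $2Ta/3$ by (1). Otherwise both integers
next to $2T/3$ lie in $[a,T]$, and (4) gives the lower bound
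$a^2-(T-a)(2T/3-a)$. Here $T-a<a$ and $2T/3-a<a/3$, so the claim holds
again.

Now let $\kappa=2^J/3$ with $J$ large. Powers of two are $\pm1$ modulo
$3$, so $\kappa\equiv\pm2T/3$ modulo $2T$ for the number $T$ of every
channel. By (2), (3) and the claim,
$\sum_i\delta_{m_i,m_i}(\kappa)\geq2d/3$. The same inequality then holds
at one of the two integers next to $\kappa$.
\end{proof}

The constant $3/2$ is attained by the following system.

\begin{exmp}\label{Sigma0}
Let $\cL_0=\Mat_{1\times1}\oplus\Mat_{1\times1}\oplus\Mat_{2\times2}$, so
that $d=6$. Put
\[
G=\begin{bmatrix}0&-1&1&0\\-1&0&0&1\\1&0&1&-1\\0&1&0&1\end{bmatrix},\qquad
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \Omega=\diag(J,J).
\]
Let $\Pi:\R^8\to\R^4$ send $(u,y)$ to its coordinates $(u_1,y_1,u_4,u_3)$.
With an auxiliary variable $v\in\R^4$ consider
\begin{equation}\label{model}
sx=\Omega x+\Pi(v,Gv),\qquad (u,y)=(v,Gv)+2\Pi^T\Omega x .
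\end{equation}
Eliminating $v$ gives a system $\Sigma_0$ of order $4$, with $D=G$ and
{\small\[
A=\begin{bmatrix}0&1&0&0\\1&0&-2&0\\0&0&0&1\\0&0&-1&0\end{bmatrix},\ \
B=\begin{bmatrix}1&0&0&0\\0&-1&1&0\\0&0&0&1\\0&0&1&0\end{bmatrix},\ \
C=\begin{bmatrix}2&0&-2&0\\0&-2&0&2\\0&2&-2&-2\\0&0&0&2\end{bmatrix}.
\]}
\end{exmp}

As in the examples of Eremenko and Gabrielov~\cite{EG}, the closed loop
polynomials are best viewed as trigonometric polynomials.

\begin{lem}\label{missing}
There is no $\xi\in X_{\cL_0}$ for which $\chi_{\Sigma_0}(\xi)$ is a
multiple of $(s^2+1)^2$, the zero multiple included.
\end{lem}

\begin{proof}
Write $\xi=\row[F_1,\,-F_2]$ with $F_1=\diag(\cos\alpha,\cos\beta,Z_1)$
and $F_2=\diag(\sin\alpha,\sin\beta,Z_2)$. Put $z_1=\det Z_1$,
$z_2=\det Z_2$ and $Z=\adj(Z_1)Z_2$. Up to sign these are the six minors
of $[Z_1,Z_2]$. They are not all zero, and $\det Z=z_1z_2$. A Schur
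complement with respect to the first two rows and columns gives
\begin{equation}\label{static}
\det(F_1-F_2G)=(z_1+z_2)\cos(\alpha+\beta)+z_2\sin(\alpha+\beta)
-\tr\bigl(ZN(\alpha)\bigr),
\end{equation}
where
\[
N(\alpha)=\begin{bmatrix}
\cos(\alpha+\beta)+\sin\alpha\cos\beta&-\cos\alpha\cos\beta\\
-\sin\alpha\sin\beta&\cos(\alpha+\beta)+\cos\alpha\sin\beta\end{bmatrix}.
\]

Let $s=\cot(\theta/2)$. Then $I+2J(sI-J)^{-1}$ is the rotation $R_\theta$
through $\theta$. By~\eqref{model}, $(u,y)$ arises from $(v,Gv)$ by
applying $R_\theta$ in the $(u_1,y_1)$-plane and $R_{-\theta}$ in the
$(u_3,u_4)$-plane. In~\eqref{static} this replaces $\alpha$ by
$\alpha+\theta$ and $Z_1$ by $Z_1R_{-\theta}$. The substitution of $(x,v)$
for $(x,u)$ has determinant one, and $\det(sI-\Omega)=(s^2+1)^2$.
Therefore $\chi_{\Sigma_0}(\xi)=(s^2+1)^2f(\theta)$ with
\[
f(\theta)=(z_1+z_2)\cos(\alpha+\beta+\theta)+z_2\sin(\alpha+\beta+\theta)
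-\tr\bigl(ZN(\alpha+\theta)R_\theta\bigr).
\]

Suppose that $f$ is constant. The trace contains only the frequencies $0$
and $\pm2$. So $z_1=z_2=0$, and hence $\det Z=0$. Let $\zeta=(1,-i)^T$. We
have $R_\theta=\operatorname{Re}(e^{i\theta}\zeta\zeta^*)$ and
$N(\alpha)=\operatorname{Re}(e^{i\alpha}N_+)$, where
\[
N_+=\begin{bmatrix}e^{i\beta}-i\cos\beta&-\cos\beta\\
i\sin\beta&e^{i\beta}+\sin\beta\end{bmatrix},\qquad
N_+\zeta=e^{i\beta}\zeta .
\]
The coefficient of $e^{2i\theta}$ in the trace is thus
\[
\tfrac14e^{i(\alpha+\beta)}\zeta^*Z\zeta
=\tfrac14e^{i(\alpha+\beta)}\bigl(Z_{11}+Z_{22}+i(Z_{21}-Z_{12})\bigr).
\]
It vanishes, so the real matrix $Z$ is symmetric with trace zero. Together
with $\det Z=0$ this gives $Z=0$. All six minors are then zero, a
contradiction.
\end{proof}

For the smallest square channels we obtain a complete answer to
Problem~\ref{problem}.

\begin{thm}\label{exact}
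Let $\cL$ have $r_1\geq0$ channels of size $1\times1$ and $r_2\geq1$
channels of size $2\times2$. The generic proper system of order $n$ is
arbitrarily pole assignable in $\cL$ if and only if
\[
n<\max(r_1+2r_2,\ 4r_2).
\]
For every other $n$ a nonempty open set of systems is not arbitrarily pole
assignable. When $r_1=2r_2$, the condition reads $d>3n/2$.
\end{thm}

\begin{proof}
Sufficiency follows from Theorem~\ref{criterion}, Lemma~\ref{delta}(1)
and~\eqref{sum} with $k=1$ and $k=2$.

Let $n\geq\max(r_1+2r_2,4r_2)$. Attach up to two scalar channels to each
$2\times2$ channel, using as many as possible. To each of these $r_2$
groups assign a copy of $\Sigma_0$, with unused inputs and outputs
deleted. To each remaining scalar channel assign the first order system
$1/s$, whose polynomial $s\cos\alpha-\sin\alpha$ is never zero. Let
$\Sigma$ be the direct sum, brought up to order $n$ by uncoupled states
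with eigenvalue $0$.

For $\xi\in X_\cL$ the polynomial $\chi_\Sigma(\xi)$ is a product of $r_2$
factors of degree at most four and $n-4r_2$ factors of degree at most one.
None of them is zero. Suppose that the product is a multiple of
$\varphi=(s^2+1)^{2r_2}s^{n-4r_2}$. Then all factors have full degree, and
the linear ones use up the real roots. So the quartic factors are
multiples of $(s^2+1)^2$, contrary to Lemma~\ref{missing}. Thus
$\chi_\Sigma(\xi)\notin\R\varphi$ for all $\xi\in X_\cL$. Since $X_\cL$ is
compact, this persists for all systems near $\Sigma$
(compare~\cite{RS,EG}).
\end{proof}

\begin{cor}\label{order}
For every $r\geq1$ there is a decentralized $\cL$ with $m=p=6r$ and
$d=4r^2+6r$ such that a nonempty open set of proper systems of order
$n=d-(m+p)/6$ is not arbitrarily pole assignable in $\cL$.
\end{cor}

\begin{proof}
Take $r$ copies of $\cL_0$ and one channel of size $2r\times2r$.
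By~\cite{BB} the generic system of order $4r^2$ with $2r$ inputs and $2r$
outputs has no dependent point in the Grassmannian. Add such a real system
to $r$ copies of $\Sigma_0$. The sum has order $n=4r^2+4r$, and the
preceding argument applies with $\varphi=(s^2+1)^{n/2}$.
\end{proof}

\section{The invariant $\gamma(\cL)$ for general block sizes}
\label{Sec-general}

A Stiefel--Whitney class gives no information once its coefficients are
even. In this section we use an invariant for which a coefficient
divisible by exactly $2^v$ costs only $2v$ dimensions. It leads to the
following estimates.

\begin{thm}\label{gamma}
If $\cL$ is decentralized, then $\gamma(\cL)>d-(7m+5p)/2$. If $\cL$ is a
block staircase space with $d\geq9(m+p)$, then
$\gamma(\cL)>d-3\sqrt{d(m+p)}$.
\end{thm}

The proof needs two facts from topology; see~\cite{AH1}
and~\cite[Chapter III]{LM}. Recall that $\hat A$ is the multiplicative
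class with value $(\omega/2)/\sinh(\omega/2)$ on an oriented plane bundle
with Euler class $\omega$.
\begin{itemize}
\item[(I)] If $M$ is a closed spin manifold and $S$ is a complex vector
bundle on $M$, then $\int_M\hat A(M)\ch(S)$ is an integer.
\item[(II)] A real bundle of rank $\rho$ with $w_1=w_2=0$ has a complex
spinor bundle $S$ with
$\ch(S)=2^{\lfloor\rho/2\rfloor}\prod_j\cosh(\eta_j/2)$, where
$\prod_j(1+\eta_j^2)$ is its rational Pontryagin class.
\end{itemize}
Combining (I) and (II) to bound the rank of a bundle is the method of the
nonembedding theorems of Atiyah and Hirzebruch~\cite{AH2} and
Mayer~\cite{Ma}. We apply it to diagrams made of $2\times2$ squares. That
these imitate complex Schubert calculus in real Grassmannians is also
known; see~\cite{FM}.

Let $v_2$ denote the exponent of $2$ in an integer. For a partition
$\lambda$, replace each cell of its diagram by a $2\times2$ square, and
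let $\cL[\lambda]$ be the space of matrices supported on the result. We
first look at the simplest case.

\begin{exmp}
Let $\lambda=(b)$, so that $\cL[\lambda]=\Mat_{2\times2b}$. The oriented
planes in $\R^{2b+2}$ form the quadric $M\subset\C{\mathbb P}^{2b+1}$. Let
$\omega$ be the hyperplane class and $\tau=4\sinh^2(\omega/2)$. As we
shall see below, $\int_M\hat A(M)\tau^j$ is $2$ for $j=b$ and $0$
otherwise. If $2kU$ is stably isomorphic to a bundle of rank $\rho$, then
(II) gives a bundle with character
$2^{\lfloor\rho/2\rfloor}(1+\tau/4)^k$. By (I) the number
$2^{\lfloor\rho/2\rfloor+1}4^{-b}\binom kb$ is an integer. For $k\geq b$
this means $\rho\geq4b-2-2v_2\binom kb$.
\end{exmp}

\begin{lem}\label{index}
Let $\cL=\cL[\lambda^1]\oplus\cdots\oplus\cL[\lambda^r]$ have dimension
$d$ and at most $m$ nonzero rows. Suppose that $k\geq1$ and that
$P(k)=\prod_ls_{(\lambda^l)'}(1^k)$ is not zero. Then
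\[
\gd(2kU)\geq d-m-2v_2(P(k)).
\]
\end{lem}

\begin{proof}
Consider first one block $\cL[\lambda]$. List the nonzero parts of
$\lambda$ as $b_1\leq\cdots\leq b_a$, and order the rows of the block
accordingly. Let $V_i$ be the span of the first $2i$ input coordinates and
the first $2b_i$ output coordinates. Then $V_1\subset\cdots\subset V_a$
and $\dim V_i=2N_i$ with $N_i=b_i+i$. Using the complex bilinear dot
product, define $M_\lambda\subset\prod_i{\mathbb P}(V_i\otimes\C)$ by
\begin{equation}\label{tower}
z_i\cdot z_i=0,\qquad z_l\cdot z_i=0,\qquad\bar z_l\cdot z_i=0\qquad(l<i).
\end{equation}
The real and imaginary parts of $z_i$ then span a plane $P_i\subset V_i$,
and these planes are mutually orthogonal.

Let $\omega_i$ be the hyperplane class of the $i$th factor. The left sides
of~\eqref{tower} are smooth sections of complex line bundles with first
Chern classes $2\omega_i$, $\omega_i+\omega_l$ and $\omega_i-\omega_l$.
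Given a solution $z_1,\ldots,z_{i-1}$, the linear equations for $z_i$ are
independent. They cut out the complexified orthogonal complement of
$P_1+\cdots+P_{i-1}$ in $V_i$, on which $z_i\cdot z_i=0$ is a smooth
quadric. So the sections vanish transversally, and $M_\lambda$ is a closed
oriented manifold. It is spin, because the first Chern classes
$\sum2N_i\omega_i$ of the ambient space and $\sum2i\omega_i$ of the normal
bundle are even.

The space $P_1+\cdots+P_a$ has the form $\row[F_1,\,-F_2]$, where $F_1$ is
lower triangular in $2\times2$ blocks and $F_2\in\cL[\lambda]$. It is the
limit of the points $(F_1+tI)^{-1}F_2\in\cL[\lambda]$ as $t\to0$. This
defines a map $M_\lambda\to X_{\cL[\lambda]}$ under which $U$ pulls back
to $\bigoplus P_i$. Taking real parts identifies the $i$th tautological
line bundle with $P_i$. So $P_i$ is oriented, with Euler class
$\pm\omega_i$.

Put $\tau_i=4\sinh^2(\omega_i/2)=2\cosh\omega_i-2$, and note that
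\[
4\sinh\frac{\omega_i+\omega_l}2\,\sinh\frac{\omega_i-\omega_l}2
=\tau_i-\tau_l .
\]
Let $g$ be a power series in $\tau_1,\ldots,\tau_a$. When we move the
integral to the ambient space, a normal line bundle with class $\eta$
contributes the factor $2\sinh(\eta/2)$. Hence
$\int_{M_\lambda}\hat A(M_\lambda)g$ is the coefficient of
$\prod\omega_i^{2N_i-1}$ in
\[
g\cdot\prod_{l<i}(\tau_i-\tau_l)\cdot
\prod_i\frac{\omega_i^{2N_i}}{\tau_i^{N_i}}\,2\sinh\omega_i .
\]
Now $d\tau=2\sinh\omega\,d\omega$, and $\tau$ has a double zero at
$\omega=0$. So the residue of $\tau^{j-N}d\tau$ at $\omega=0$ is $2$ for
$j=N-1$ and $0$ otherwise. The integral is therefore $2^a$ times the
coefficient of $\prod\tau_i^{b_i+i-1}$ in $g\prod_{l<i}(\tau_i-\tau_l)$.
For symmetric $g$ this is the coefficient of $s_\lambda$ in $g$.
By~\eqref{cauchy},
\begin{equation}\label{integral}
\int_{M_\lambda}\hat A(M_\lambda)\prod_i(1+\tau_i/4)^k
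=2^a\,4^{-|\lambda|}\,s_{\lambda'}(1^k).
\end{equation}

In general let $M=\prod_lM_{\lambda^l}$, which maps to $X_\cL$. Let $W$ be
the pullback of a bundle of rank $\rho$ stably isomorphic to $2kU$. Since
the $P_i$ are oriented, $w_1(W)=w_2(W)=0$. Rational Pontryagin classes are
stable, so the spinor bundle of $W$ has character
\[
2^{\lfloor\rho/2\rfloor}\prod\cosh^{2k}(\omega_i/2)
=2^{\lfloor\rho/2\rfloor}\prod(1+\tau_i/4)^k ,
\]
the products running over the planes of all blocks. There are at most
$m/2$ such planes, and $\sum|\lambda^l|=d/4$. By (I) and~\eqref{integral}
we get $\rho/2+m/2-d/2+v_2(P(k))\geq0$.
\end{proof}

It remains to find one $k$ which suits all blocks. Let $H_q(\lambda)$ be
the number of cells of $\lambda$ whose hook length is divisible by $q$,
and put
\begin{equation}\label{def}
\df(\lambda)=|\lambda|-\sum_{(i,j)\in\lambda}v_2(h(i,j))
=\sum_{q=2,4,8,\ldots}\Bigl(\frac{|\lambda|}q-H_q(\lambda)\Bigr).
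\end{equation}

\begin{lem}\label{average}
For $\cL$ as in Lemma~\ref{index} one has
$\gamma(\cL)\geq d-m-2\sum_l\df(\lambda^l)$. Moreover:
\begin{enumerate}
\item If $\lambda$ is an $a\times b$ rectangle, then
$\df(\lambda)\leq3\sqrt{ab}$.
\item If $q_0$ is a power of two and $\lambda$ is a union of squares of the
$q_0\times q_0$ grid, then $\df(\lambda)\leq|\lambda|/q_0$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $k_0\geq1$ so that $P(k)\neq0$ for $k\geq k_0$. For each cell the
mean of $v_2(k+i-j)$ over $k_0\leq k\leq K$ tends to
$\frac12+\frac14+\cdots=1$ as $K\to\infty$. By~\eqref{cauchy} the mean of
$v_2(P(k))$ tends to the integer $\sum_l\df(\lambda^l)$. So $v_2(P(k))$ is
at most this integer for some $k$, and Lemma~\ref{index} applies.

(1) Outside a corner of size $(a\bmod q)\times(b\bmod q)$, the rectangle
can be tiled by horizontal and vertical strips of $q$ cells. The hook
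lengths in a strip are consecutive, so exactly one of them is divisible by
$q$. The term of~\eqref{def} for $q$ is therefore at most $\min(q,ab/q)$.
Let $q_1$ be the power of two with $q_1\leq\sqrt{ab}<2q_1$. The sum is at
most $2q_1+ab/q_1\leq3\sqrt{ab}$.

(2) The hook lengths along a row of one square are consecutive, so the
terms with $q\leq q_0$ vanish. The others add up to at most
$|\lambda|/q_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gamma}]
In the decentralized case let $\lambda^i$ be the rectangle of size
$\lfloor m_i/2\rfloor\times\lfloor p_i/2\rfloor$. Then
$\bigoplus\cL[\lambda^i]$ is a subspace of $\cL$ of dimension greater than
$d-(m+p)$. Also
$2\df(\lambda^i)\leq3\sqrt{m_ip_i}\leq\frac32(m_i+p_i)$.
Lemma~\ref{average} gives
\[
\gamma(\cL)>d-(m+p)-m-\tfrac32(m+p)=d-(7m+5p)/2 .
\]

In the staircase case let $Q\geq2$ be the power of two with
$Q\leq\sqrt{d/(m+p)}<2Q$. In each Young diagram keep those squares of the
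$Q\times Q$ grid which it contains entirely. A cell $(i,j)$ is kept if
$(i+Q-1,j+Q-1)$ lies in the diagram. So each diagonal loses at most $Q-1$
cells, and at most $(Q-1)(m+p)$ cells are lost in all. What remains is a
space $\bigoplus\cL[\lambda^l]$ to which Lemma~\ref{average}(2) applies
with $q_0=Q/2$. Hence $2\sum\df(\lambda^l)\leq d/Q$, and
\[
\gamma(\cL)\geq d-(Q-1)(m+p)-m-d/Q>d-3\sqrt{d(m+p)}.\qedhere
\]
\end{proof}

\begin{thm}\label{main}
The generic real proper system of order $n$ is arbitrarily pole assignable
in $\cL$ in each of the following cases:
\begin{enumerate}
\item $\cL$ is decentralized and $d\geq n+3(m+p)$.
\item $\cL$ is a block staircase space and $d\geq n+3\sqrt{d(m+p)}$.
\end{enumerate}
\end{thm}

\begin{proof}
Transposing both the system and $F$ does not change~\eqref{chi}. In (1) we
may therefore assume $m\leq p$, and then $(7m+5p)/2\leq3(m+p)$. In (2) the
hypothesis implies $d\geq9(m+p)$. Both cases now follow from
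Theorems~\ref{criterion} and~\ref{gamma}.
\end{proof}

For the two channels in Example~\ref{exdec} this reaches $n=5a^2-18a$.

\section{The strictly proper situation}\label{Sec-strict}

Strictly proper systems form a proper algebraic subset of $\cS_n$, so
Theorem~\ref{main} says nothing about them. We will spend one input and
two outputs on a high gain loop. The other channels then see a system with
a feedthrough term of rank one, and the next lemma shows that this is
enough.

\begin{lem}\label{rankone}
Let $\cL$ be decentralized and $0\leq n<\gamma(\cL)$. Then the systems
with a regular dependent $F\in\cL$ are dense in $\cS_n^1$.
\end{lem}

\begin{proof}
If $\rank D=1$, then every dependent $F\in\cL$ is simple. By
Lemma~\ref{regular} it suffices to approximate a given
$\Sigma\in\cS_n^1$ by systems in $\cS^1_n$ with a dependent $F\in\cL$.
Take $\xi\in X_\cL$ and $x_j,w_j$ from Lemmas~\ref{bundle}
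and~\ref{chain}.

Suppose first that $y_e\neq0$. Choose $F$ and $w_j'$ as in the proof of
Theorem~\ref{criterion}. There are matrices $g,h$ near the identity with
$gy_e=y_e'$ and $hu_e'=u_e$. Then $D'=gDh$ has rank one and
$D'u_e'=y_e'$. Lemma~\ref{chain} gives the required system.

Now let $y_e=0$. We reduce this case to the first by two small changes.
Write $D=\eta v^T$, so that $v^Tu_e=0$. The space $\xi^\perp$ is a sum of
subspaces $K_i\subset\R^{m_i+p_i}$ of dimension $p_i$. We denote
components in the $i$th channel by a superscript. We may move $K_i$ and
all $w_j^i$ by one linear map near the identity, since this keeps $\xi$ in
$X_\cL$ and the $w_j$ in $\xi^\perp$.

In each channel with $w_e^i=0$, first move $K_i$ to a graph
$\{(F^iy,y)\}$. This does not alter $w_e$, so Lemma~\ref{chain} applies
with $D'=D$. Next let $t\neq0$ be small. In these channels add
$t(F^i\eta^i,\eta^i)\in K_i$ to $w_e^i$. In the other channels
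$u_e^i\neq0$, and we use a map near the identity which sends $(u_e^i,0)$
to $(u_e^i,t\eta^i)$. The new vectors satisfy $y_e'=t\eta\neq0$, and
$w_j'\to w_j$ as $t\to0$. Since $u_e\neq0$, there are $v'\to v$ with
$v'^Tu_e'=t$. Lemma~\ref{chain} with $D'=\eta v'^T$ brings us to the first
case.
\end{proof}

\begin{thm}\label{strict}
Let $\cL$ be decentralized and $d\geq n+5(m+p)$. Then for generic real
$A,B,C$ and every monic $\varphi\in\R[s]$ of degree $n$ there is
$F\in\cL$ with $\det(sI-A-BFC)=\varphi$.
\end{thm}

\begin{proof}
The case $n=1$ is clear. Let $n\geq2$ and, after transposing, $m\leq p$.
Since $d>m$, some channel has at least two outputs. Reserve one input and
two outputs of this channel. Then $\cL$ contains
$\Mat_{1\times2}\oplus\cL'$, where $\cL'$ is decentralized of dimension at
least $d-p-2m\geq d-\frac32(m+p)$. We discard inputs and outputs which are
no longer used. By Theorem~\ref{gamma},
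\[
\gamma(\cL')>d-\tfrac92(m+p)>n-2 .
\]

Write $B=[b,\,B']$, and split $C$ into the two reserved rows $c_1,c_2$ and
the rest $C'$. For a dense set of systems $c_1b\neq0$, and the span of
$c_1,c_2$ contains a row $c$ with $cb=0$ and $cAb=1$. Take $cx$ and $cAx$
as the first two state coordinates, and let the others vanish on $b$. With
blocks of sizes $1,1,n-2$ we get $c=[1,0,0]$, $b=[0,1,0]^T$ and
\[
A=\begin{bmatrix}0&1&0\\ *&*&*\\ *&\alpha&A_3\end{bmatrix},\qquad
B'=\begin{bmatrix}\beta\\ *\\B_3\end{bmatrix},\qquad
C'=[\,*,\ \eta,\ C_3\,].
\]
For real $t,\sigma$ and $F'\in\cL'$ put
\[
\Xi(t,\sigma,F')=\det\begin{bmatrix}sI-A-B'F'C'&-b\\-c-\sigma c_1&t
\end{bmatrix}.
\]
Expansion along the last row and column gives
\[
\Xi(0,0,F')=\pm\det\begin{bmatrix}-1&0&-\beta\\-\alpha&sI-A_3&-B_3\\
-F'\eta&-F'C_3&I\end{bmatrix}=\pm\chi_{\Sigma'}(F'),
\]
where $\Sigma'=(A_3,\,B_3-\alpha\beta,\,C_3,\,-\eta\beta)$ has order
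$n-2$. After a small change $\eta\neq0$ and $\beta\neq0$. Every system of
$\cS^1_{n-2}$ near $\Sigma'$ is then obtained by slightly changing
$A_3,B_3,C_3,\eta,\beta$. By Lemma~\ref{rankone} we may assume that
$\Sigma'$ has a regular dependent $F_0'\in\cL'$.

The map $\Xi$ vanishes at $(0,0,F_0')$. There its derivatives with respect
to $F'$ fill $\R[s]_{\leq n-2}$. Its derivative with respect to $\sigma$
has degree exactly $n-1$, with leading coefficient $-c_1b$. Its derivative
with respect to $t$ is monic of degree $n$. So the image of $\Xi$ contains
a neighborhood of $0$ in $\R[s]_{\leq n}$.

Given $\varphi$, solve $\Xi(t,\sigma,F')=\varepsilon\varphi$ for a small
$\varepsilon\neq0$. The leading coefficients show that $t=\varepsilon$,
and hence
\[
\det\bigl(sI-A-B'F'C'-t^{-1}b(c+\sigma c_1)\bigr)=\varphi .
\]
As $c+\sigma c_1$ is a combination of $c_1$ and $c_2$, this closed loop
comes from a matrix in $\cL$. We have shown that the arbitrarily pole
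assignable triples $(A,B,C)$ are dense. They form a semialgebraic set, so
they include the generic triple.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH1} M.~F. Atiyah and F.~Hirzebruch, Riemann--Roch theorems for
differentiable manifolds, \emph{Bull. Amer. Math. Soc.} 65 (1959),
276--281.

\bibitem{AH2} M.~F. Atiyah and F.~Hirzebruch, Quelques th\'eor\`emes de
non-plongement pour les vari\'et\'es diff\'erentiables, \emph{Bull. Soc.
Math. France} 87 (1959), 383--396.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy, \emph{Real Algebraic
Geometry}, Springer, 1998.

\bibitem{BB} R.~W. Brockett and C.~I. Byrnes, Multivariable Nyquist
criteria, root loci, and pole placement: a geometric viewpoint, \emph{IEEE
Trans. Automat. Control} 26 (1981), 271--284.

\bibitem{By} C.~I. Byrnes, On the stabilizability of multivariable systems
and the Ljusternik--\v{S}nirel'mann category of real Grassmannians,
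\emph{Systems Control Lett.} 3 (1983), 255--262.

\bibitem{EG} A.~Eremenko and A.~Gabrielov, Pole placement by static output
feedback for generic linear systems, \emph{SIAM J. Control Optim.} 41
(2002), 303--312.

\bibitem{FM} L.~M. Feh\'er and \'A.~K. Matszangosz, Real solutions of a
problem in enumerative geometry, \emph{Period. Math. Hungar.} 73 (2016),
137--156.

\bibitem{Ga} F.~R. Gantmacher, \emph{The Theory of Matrices}, Vol.~2,
Chelsea, 1959.

\bibitem{KRW} M.~Kim, J.~Rosenthal and X.~Wang, Zero assignment, pole
placement and matrix extension problems: a common point of view,
arXiv:math/9903174. Revised version in \emph{SIAM J. Control Optim.} 42
(2004), 2078--2093. Statement numbers refer to the preprint.

\bibitem{LM} H.~B. Lawson and M.-L. Michelsohn, \emph{Spin Geometry},
Princeton University Press, 1989.

\bibitem{LK} J.~Leventides and N.~Karcanias, Sufficient conditions for
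arbitrary pole assignment by constant decentralized output feedback,
\emph{Math. Control Signals Systems} 8 (1995), 222--240.

\bibitem{Mac} I.~G. Macdonald, \emph{Symmetric Functions and Hall
Polynomials}, 2nd ed., Oxford University Press, 1995.

\bibitem{Ma} K.~H. Mayer, Elliptische Differentialoperatoren und
Ganzzahligkeitss\"atze f\"ur charakteristische Zahlen, \emph{Topology} 4
(1965), 295--313.

\bibitem{RRW} M.~S. Ravi, J.~Rosenthal and X.~Wang, On decentralized
dynamic pole placement and feedback stabilization, \emph{IEEE Trans.
Automat. Control} 40 (1995), 1603--1614.

\bibitem{RSW} J.~Rosenthal, J.~M. Schumacher and J.~C. Willems, Generic
eigenvalue assignment by memoryless real output feedback, \emph{Systems
Control Lett.} 26 (1995), 253--260.

\bibitem{RS} J.~Rosenthal and F.~Sottile, Some remarks on real and complex
output feedback, \emph{Systems Control Lett.} 33 (1998), 73--80.

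\bibitem{W92} X.~Wang, Pole placement by static output feedback,
\emph{J. Math. Systems Estim. Control} 2 (1992), 205--218.

\bibitem{W94} X.~Wang, Decentralized pole assignment and product
Grassmannians, \emph{SIAM J. Control Optim.} 32 (1994), 855--875.

\bibitem{W02} X.~Wang, On minimal order decentralized output feedback pole
assignment problems, in \emph{Proc. MTNS}, Notre Dame, 2002.

\bibitem{WH} J.~C. Willems and W.~H. Hesselink, Generic properties of the
pole placement problem, in \emph{Proc. 7th IFAC Congress}, Helsinki, 1978,
1725--1729.

\end{thebibliography}

\end{document}
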